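# FISTA restart and the cost of selecting a minimizer under a growth condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting FISTA drives the iterates exponentially fast towards the set of minimizers of a composite convex function with quadratic growth, even if the growth parameter $\mu$ is unknown and the minimizer is not unique. We ask whether a prescribed minimizer can be reached at the same speed, and we show that it cannot. For convex functions with $L$-Lipschitz gradient and growth parameter $\mu<L$, in sufficiently large dimension, the minimax distance after $n$ first-order iterations to the minimizer nearest to the starting point is of order $R\min\{1,\sqrt{L/\mu-1}/n\}$, where $R$ bounds the initial distance. The lower bound covers randomized methods. It also covers every other rule that chooses a point from the solution set alone, with no continuity or invariance assumption. For growth of order $p\geqslant2$ the optimal rate is $n^{-1/(p-1)}$, and again no rule is cheaper than the projection. A restart scheme for composite problems attains these rates in $n$ without knowing the growth and without evaluating the objective.

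**Key-words** FISTA, restart, quadratic growth, error bound, minimum norm solution, simple bilevel optimization, oracle complexity.

## 1 Introduction

This article determines how fast a first-order method can compute a prescribed minimizer of a convex function that satisfies a growth condition and has several minimizers.

Let $F=f+h$, where $f$ is convex with $L$-Lipschitz gradient and $h$ is convex with a known proximal operator. Write $X^*$ for the set of minimizers and $F^*$ for the minimum. Under the quadratic growth condition
$$\forall x,\qquad F(x)-F^*\geqslant\frac\mu2\,d(x,X^*)^2,\tag{1}$$
Aujol, Dossal, Labarrière and Rondepierre [1] restart FISTA with an automatic estimate of $\mu$ and obtain $F(x_n)-F^*=\mathcal O(e^{-\frac n{12}\sqrt{\mu/L}})$. By (1), the distance to $X^*$ also decays exponentially.

One merit of this result is that it allows several minimizers. It does not say which one is approached, and two formulations of the same problem may give different answers. The usual remedy is to ask for the minimizer $x^\dagger$ nearest to the starting point $x_0$. One could hope that growth gives an exponential rate for $x^\dagger$ too, or at least for some other canonical point of $X^*$.

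We show that both hopes fail. Consider smooth convex functions satisfying (1) with $\mu<L$ and $d(x_0,X^*)\leqslant R$, in large dimension. The best worst-case distance to $x^\dagger$ after $n$ iterations is, up to absolute constants,
$$R\,\min\left\{1,\ \frac1n\sqrt{\frac L\mu-1}\right\}.\tag{2}$$
Moreover, **no rule that selects a point from $X^*$ alone can be computed at a better rate**. Some minimizer is found to relative accuracy $\epsilon$ in a number of iterations logarithmic in $1/\epsilon$, whereas any canonical one needs a number proportional to $1/\epsilon$. This happens even when $L/\mu$ is close to $1$. We prove the corresponding result for every growth order $p\geqslant2$.

The main contribution is the lower bound. It rests on two functions with the same minimizers, whose definitions differ by a single redundant linear constraint. The matching upper bound comes from restarting FISTA along the Tikhonov path.

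Section 2 gives the framework and reviews earlier work. Section 3 states the results and describes the hard problems. The proofs are gathered in Section 4.

## 2 State of the art

### 2.1 Framework

We work in $\mathbb R^N$ with the Euclidean norm. The starting point $x_0$ and the constants $L,R>0$ are given. The closed ball of center $x$ and radius $a$ is $B(x,a)$.

**Definition 1.** *A growth function is a convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that $\varphi(d)/d^2$ is positive and nondecreasing on $(0,\infty)$.*

The main examples are $\varphi(d)=\mu d^p/p$ with $p\geqslant2$.

**Definition 2.** *The function $F$ satisfies $\mathcal H(\varphi,R)$ if:*

*i. $F=f+h$, with $f$ convex and differentiable, $\nabla f$ $L$-Lipschitz, and $h$ proper, convex and lower semicontinuous;*

*ii. $X^*\neq\emptyset$ and $d(x_0,X^*)\leqslant R$;*

*iii. $F(x)-F^*\geqslant\varphi(d(x,X^*))$ whenever $d(x,X^*)\leqslant R$.*

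A *method* knows $N,x_0,L,R,\varphi$ and may be randomized. In each *iteration* it evaluates $(f,\nabla f)$ at one point and then one proximal operator of $h$. It chooses these points, the proximal step and its output in any measurable way from what it has seen. In our lower bounds $h=0$.

**Definition 3.** *A selection rule is any map $S$ that assigns to each nonempty closed convex set $C\subset\mathbb R^N$ a point $S(C)\in C$. Its minimax error is*
$$E_n(S)=\inf_{\text{methods}}\ \sup_{F\text{ satisfying }\mathcal H(\varphi,R)}\mathbb E\,\|X-S(X^*)\|,$$
*where $X$ is the output after $n$ iterations.*

The rule may depend on $N,x_0,L,R,\varphi$ and $n$. We denote by $P$ the projection rule, so that $P(X^*)=x^\dagger$.

Our rates are expressed, for real $m>0$, through
$$D(m)=\max\left\{d\in[0,R]:\ \varphi(d)\leqslant\frac{LR}{m^2}\,d\right\},\qquad\delta(m)=\sqrt{R\,D(m)}.\tag{3}$$
Under (1) we have $\delta(m)=R\min\{1,\sqrt{2L/\mu}/m\}$. For growth of order $p$, $\delta(m)$ is of order $m^{-1/(p-1)}$.

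The function $\delta$ is positive and nonincreasing. Since $\varphi(d/a^2)\leqslant\varphi(d)/a^4$ for $a\geqslant1$, we also have
$$\forall a\geqslant1,\qquad\delta(m/a)\leqslant a\,\delta(m).\tag{4}$$
If $\varphi(R)\leqslant LR^2$, then $\delta(1)=R$, and hence $\delta(m)\geqslant R/m$ for $m\geqslant1$. The letters $c$ and $C_0$ denote positive absolute constants.

### 2.2 Literature review

*Approaching the solution set.* Under (1), accelerated exponential rates are known for periodic restart [17], adaptive restart [1, 4] and constant momentum [2]. For growth of order $p>2$, restart gives $F(x_n)-F^*=\mathcal O(n^{-2p/(p-2)})$ [20]. Recent parameter-free methods handle general growth profiles [15, 16, 23]. These guarantees concern the objective gap and the distance to $X^*$.

*Approaching a prescribed minimizer.* This is the subject of Tikhonov regularization [5, 12] and of simple bilevel optimization, where a second criterion is minimized over $X^*$ [9, 10, 21]. Friedlander and Tseng [12] bound the distance from a regularized solution to $X^*$ under an error bound.

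The closest upper bounds are those of Chen, Shi, Jiang and Wang [10]. Under growth of order $p$, their penalty method reaches accuracy $\epsilon$ in both the second criterion and the distance to $X^*$ in $\mathcal O(\epsilon^{-p/2})$ iterations. For a strongly convex criterion it needs $\epsilon^{-(p-1)/2}$ iterations up to a logarithm. Our Theorem 1 is a continuation version of this approach, which avoids the logarithm and any tuning to the growth.

*Lower bounds.* Zhang, Chen, Xu and Zhang [24] prove lower bounds for simple bilevel problems without a growth condition. Nemirovski [18] obtains polynomial lower bounds for linear equations, where the difficulty comes from small eigenvalues. Quadratic functions cannot serve our purpose: under (1), the usual gradient methods already converge to $x^\dagger$ exponentially fast on them. Ahn et al. [3] study the discrepancy between two runs caused by inexact oracles or initializations, whereas our oracles and starting points are exact.

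To our knowledge, no matching lower bound was known for the projection under a prescribed growth condition, and none was known for arbitrary selection rules.

| Target | Growth | Distance after $n$ iterations | Reference |
|---|---|---|---|
| The set $X^*$ | quadratic | $\mathcal O(e^{-cn\sqrt{\mu/L}})$ | [1, 2, 4, 17] |
| The set $X^*$ | order $p>2$ | $\mathcal O(n^{-2/(p-2)})$ | [20] |
| The point $x^\dagger$ | order $p$, known | $n^{-1/(p-1)}$ up to logarithms | from [10] |
| The point $x^\dagger$ | $\varphi$, unknown | $\mathcal O(\delta(n))$ | Theorem 1 |
| The point $S(X^*)$, any $S$ | $\varphi$, known | $\Omega(\delta(n))$ in large dimension | Theorem 2 |

Table 1: Approaching the solution set and approaching a prescribed solution.

We use two standard tools: smoothed maxima of affine functions that reveal one direction per query [13, 19], and random rotations [11, 22]. The new ingredient is the symmetric pair of Section 3.3.

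## 3 Contributions

### 3.1 An anchored restart scheme

We use FISTA in the form of Beck and Teboulle [8].

**Algorithm 1: FISTA**$(f,h,z_0,\tau,k)$

> Set $y_0=z_0$ and $t_1=1$. For $i=1,\dots,k$:
> $$z_i=\operatorname{prox}_{\tau h}\big(y_{i-1}-\tau\nabla f(y_{i-1})\big),\quad t_{i+1}=\frac{1+\sqrt{1+4t_i^2}}2,\quad y_i=z_i+\frac{t_i-1}{t_{i+1}}(z_i-z_{i-1}).$$
> Return $z_k$.

The following facts are classical. Their proof is recalled in Section 4.6.

**Proposition 1.** *Suppose that $\nabla f$ is $(1/\tau)$-Lipschitz, and let $k\geqslant1$.*

*(i) For every $x\in\operatorname{dom}F$, we have $F(z_k)-F(x)\leqslant\dfrac{2\|z_0-x\|^2}{\tau(k+1)^2}$.*

*(ii) For every $x\in X^*$, we have $\|z_k-x\|\leqslant\|z_0-x\|$. This also holds for the choice $t_i=(i+1)/2$ used in [1].*

Our scheme doubles the length of the runs and divides by four the strength of an attraction towards $x_0$.

**Algorithm 2: Anchored restart**

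> Choose $r_0$, by default $r_0=x_0$. For $j=0,1,2,\dots$:
> $$f_j=f+\frac{L}{2\cdot4^j}\|\cdot-x_0\|^2,\qquad r_{j+1}=\text{FISTA}\left(f_j,h,r_j,\frac1{2L},12\cdot2^j\right).$$

It uses neither $\varphi$, nor $R$, nor any value of $F$. Its analysis relies on an estimate of the Tikhonov path in the spirit of [12], proved in Section 4.8.

**Lemma 1.** *Let $F$ satisfy $\mathcal H(\varphi,R)$ and let $m>0$. The minimizer $x(m)$ of $F+\frac{L}{2m^2}\|\cdot-x_0\|^2$ satisfies $\|x(m)-x^\dagger\|\leqslant\delta(m)$.*

**Theorem 1.** *Let $F$ satisfy $\mathcal H(\varphi,R)$. Algorithm 2 computes $r_j$ in $12(2^j-1)$ iterations, and*
$$\|r_j-x^\dagger\|\leqslant4^{-j}\|r_0-x^\dagger\|+5\,\delta(2^j).\tag{5}$$
*If $r_0=x_0$ and $\varphi(R)\leqslant LR^2$, the last point $r_j$ available after $n\geqslant1$ iterations satisfies $\|r_j-x^\dagger\|\leqslant144\,\delta(n)$.*

**Remark 1.** By Proposition 1(ii), runs of FISTA on $F$ never increase the distance to $x^\dagger$. Under (1), one can therefore launch the scheme of [1] from $r_j$. The values then decay at the fast exponential rate proved there, and the bound (5) remains valid for all subsequent iterates.

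### 3.2 No selection rule is cheaper than the projection

**Theorem 2.** *Let $\varphi$ be a growth function with $\varphi(R)\leqslant LR^2/8$. Let $n\geqslant1$ and $N\geqslant C_0n^5\log(n+1)$. For every method with $n$ iterations, there are two convex functions $F_1,F_2$ with $L$-Lipschitz gradient such that:*

*(i) both satisfy $\mathcal H(\varphi,R)$, with the same minimum and the same solution set $X^*$;*

*(ii) with probability at least $9/10$, the outputs $X_1,X_2$ of the method on $F_1,F_2$ satisfy*
$$\forall s\in X^*,\qquad\max\{\|X_1-s\|,\|X_2-s\|\}\geqslant\frac{\delta(n)}{3600}.\tag{6}$$

The two runs may use independent random seeds or a common one. Some upper bound on $\varphi(R)$ is necessary, since a smooth function satisfies $F(x)-F^*\leqslant\frac L2d(x,X^*)^2$.

**Corollary 1.** *Under the assumptions of Theorem 2, every selection rule $S$ satisfies*
$$E_n(S)\geqslant\frac{\delta(n)}{8000},\qquad\text{whereas}\qquad E_n(P)\leqslant144\,\delta(n).$$

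For smooth functions with quadratic growth, we obtain the dependence on $L/\mu$ over its whole range.

**Corollary 2.** *Let $0<\mu<L$ and $n\geqslant1$. In Definition 3, take the supremum over the convex functions with $L$-Lipschitz gradient (and $h=0$) that satisfy (1) and $d(x_0,X^*)\leqslant R$. Let $\Delta_n$ be the quantity (2). If $N\geqslant C_0n^3(R/\Delta_n)^2\log(n+1)$, then every selection rule $S$ satisfies*
$$E_n(S)\geqslant c\,\Delta_n,\qquad\text{whereas}\qquad E_n(P)\leqslant168\,\Delta_n.$$

So far the hard functions depend on $n$. In infinite dimension, one pair works for all $n$ at the price of a logarithm. This excludes exponential convergence even with constants that depend on the function.

**Corollary 3.** *Let $0<\mu<L$, and consider a method on $\ell^2$ that returns an output after every iteration. There are two convex functions $F_1,F_2$ on $\ell^2$, with $L$-Lipschitz gradient, satisfying (1) and having the same solution set $X^*\subset B(x_0,R)$, such that with probability at least $9/10$ the outputs satisfy*
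$$\forall n\geqslant2,\ \forall s\in X^*,\qquad\max\{\|X_{1,n}-s\|,\|X_{2,n}-s\|\}\geqslant c\,\frac{\Delta_n}{\log n}.$$

These results also apply to simple bilevel optimization. Take the criterion $\omega=\frac12\|\cdot-x_0\|^2$. If $\omega(x)-\omega(x^\dagger)\leqslant R\epsilon$ and $d(x,X^*)\leqslant\epsilon$, then $\|x-x^\dagger\|^2\leqslant4R\epsilon$, by (20) below. Theorem 2 therefore shows that of the order of $\epsilon^{-(p-1)/2}$ iterations are necessary under growth of order $p$.

For criteria that are merely convex, the next result shows that the exponent $p/2$ of [10] is optimal as well. Given a unit vector $u$ known to the method, set
$$\operatorname{err}(x)=\max\Big\{\langle u,x\rangle-\min_{X^*}\langle u,\cdot\rangle,\ d(x,X^*)\Big\},\qquad b(n)=\max\Big\{d\in[0,R]:\varphi(d)\leqslant\frac{LR^2}{n^2}\Big\}.$$

**Theorem 3.** *Let $\varphi$ be a growth function with $\varphi(R)\leqslant LR^2/8$. Consider the functions satisfying $\mathcal H(\varphi,R)$ with $X^*\subset B(x_0,R)$.*

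*(i) A method with $n$ iterations, which uses $\varphi$ and $R$, guarantees $\operatorname{err}(X)\leqslant3b(n)$.*

*(ii) If $N\geqslant C_0n^3\log(n+1)$, then for every method with $n$ iterations there are $u$ and a smooth function in this class such that $\operatorname{err}(X)\geqslant b(n)/1920$ with probability at least $9/10$.*

We have not optimized the constants. The lower bounds concern black-box problems in large dimension. They do not exclude faster selection in fixed dimension or for a specific model such as the LASSO.

### 3.3 Structure of the hard problems

We normalize $x_0=0$, $L=1$ and $R=2$. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$, and denote its right derivative by $\Phi'_+$. Fix $n\geqslant1$, $\varepsilon\in(0,1/24]$ and $\gamma>0$, and put
$$M=2n,\qquad\rho=1-4\varepsilon,\qquad\beta=\frac{\varepsilon}{4M},\qquad c_i=1+\frac{M-i}{M}\,\varepsilon\quad(1\leqslant i\leqslant M).$$

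A *frame* consists of orthonormal vectors $u,e_1,\dots,e_M$, together with vectors $\zeta_1,\dots,\zeta_M$ of norm at most $1$ that are orthogonal to $u$ and to all the $e_i$. Define
$$A_i(x)=c_i-\langle\rho u+\gamma e_i,x\rangle,\qquad B_i(x)=c_i-\langle u+\gamma\zeta_i,x\rangle,$$
$$V(x)=\max\big\{0,\ 2(1-\langle u,x\rangle),\ A_1(x),\dots,A_M(x),\ B_1(x),\dots,B_M(x)\big\}.\tag{7}$$
The function associated with the frame is the Moreau envelope
$$F(y)=\min_{\|x\|\leqslant2}\ \Phi(8V(x))+\frac12\|x-y\|^2.\tag{8}$$

The next two lemmas are proved in Sections 4.9 and 4.10. Both remain true if the $B_i$ are omitted from (7).

**Lemma 2.** *The function (8) is convex with $1$-Lipschitz gradient. Its minimum is $0$, its solution set is $X^*=\{x\in B(0,2):V(x)=0\}$, and*
$$\forall y,\qquad F(y)\geqslant\min_{a\geqslant0}\Big\{\Phi(a)+\frac12\big(d(y,X^*)-a\big)^2\Big\}.\tag{9}$$

**Lemma 3.** *Let $\eta\in(0,1)$ and $\sigma=\min\{\frac12,\frac{\beta}{4\gamma}\}$. Assume that*
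$$16M\gamma^2\,\Phi'_+(96\varepsilon)\leqslant\varepsilon,\qquad N\geqslant n+1+\frac2{\sigma^2}\log\frac{8n(n+1)}\eta.\tag{10}$$
*Apply a uniformly random orthogonal map to a fixed frame, and run on (8) a method with $n$ iterations, which may know $u$. With probability at least $1-\eta$, its output $X$ satisfies either $\|X\|>4$ or*
$$\gamma|\langle e_i,X\rangle|\leqslant\beta\quad(n<i\leqslant M),\qquad\gamma|\langle\zeta_i,X\rangle|\leqslant\beta\quad(1\leqslant i\leqslant M).\tag{11}$$

The mechanism is as follows. When $\langle u,x\rangle$ is well below $1$, the piece $2(1-\langle u,x\rangle)$ hides all undiscovered pieces. Closer to $1$, the slope of $\Phi$ is so small that a query uncovers at most one new $A_i$, and the undiscovered $A_i$ hide all the $B_i$.

We now choose the frame so that the families $A$ and $B$ can exchange roles. Take unit vectors $u,w$ with $\langle u,w\rangle=\rho$, and two centered regular simplices:
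$$\langle\xi_i,\xi_k\rangle=\langle\zeta_i,\zeta_k\rangle=\mathbf 1_{i=k}-\frac1M,\qquad\text{so that}\quad\sum_i\xi_i=\sum_i\zeta_i=0.$$
The spans of $\{u,w\}$, of the $\xi_i$ and of the $\zeta_i$ are taken mutually orthogonal. Set
$$\gamma^2=M(1-\rho^2),\qquad e_i=\xi_i+\frac{w-\rho u}\gamma.\tag{12}$$
Then $\langle e_i,e_k\rangle=\mathbf 1_{i=k}$ and $\langle e_i,u\rangle=0$, so we have a frame. Moreover
$$A_i(x)=c_i-\langle w+\gamma\xi_i,x\rangle,\qquad B_i(x)=c_i-\langle u+\gamma\zeta_i,x\rangle.\tag{13}$$

Let $F_1$ be the function (8) of this frame. Let $F_2$ be obtained by exchanging $u$ with $w$ and each $\xi_i$ with $\zeta_i$. By (13), this exchange swaps $A_i$ and $B_i$. Its only effect on (7) is to replace $2(1-\langle u,x\rangle)$ by $2(1-\langle w,x\rangle)$.

Averaging the inequalities $B_i\leqslant0$ gives $\langle u,x\rangle\geqslant1$, and averaging the inequalities $A_i\leqslant0$ gives $\langle w,x\rangle\geqslant1$. Both constraints are thus redundant, and $F_1,F_2$ have the same solution set
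$$X^*=\{x\in B(0,2):\ A_i(x)\leqslant0,\ B_i(x)\leqslant0\text{ for all }i\}.$$

**Proposition 2.** *Let $\eta\in(0,1)$, and assume that*
$$\Phi'_+(96\varepsilon)\leqslant\frac1{512n^2},\qquad N\geqslant\frac{C_0n^3}{\varepsilon}\log\frac{n+1}\eta.\tag{14}$$
*Apply one uniformly random orthogonal map to $(u,w,\xi,\zeta)$. Run a method with $n$ iterations on $F_1$, and a possibly different one on $F_2$, with seeds independent of this map. With probability at least $1-\eta$,*
$$\forall s\in X^*,\qquad\max\{\|X_1-s\|,\|X_2-s\|\}\geqslant\frac{\sqrt\varepsilon}2.$$

## 4 Proofs

### 4.1 Sketch of proof

Theorem 1 follows because each run divides by four the distance to the current point of the Tikhonov path. The lower bound has three steps.

1. The constraints in (7) have a strictly feasible point. This gives a growth condition with constants independent of their number (Lemma 2).
2. A method working on $F_1$ discovers at most half of the $A_i$ and none of the $B_i$. The symmetric statement holds for $F_2$ (Lemma 3).
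3. If both outputs are near $X^*$, they lie on opposite sides of a slab of width of order $\sqrt\varepsilon$ (Proposition 2). Condition (14) allows $\varepsilon$ of order $D(n)$.

The change of variables $x=x_0+\frac R2x'$, together with the division of $F$ and $\varphi$ by $LR^2/4$, reduces each statement to $x_0=0$, $L=1$, $R=2$. Under this change $D$, $\delta$, $b$ and $\operatorname{err}$ scale like distances.

### 4.2 Proof of Theorem 1

The function $f_j+h$ is $(L/4^j)$-strongly convex with minimizer $x(2^j)$, and $\nabla f_j$ is $2L$-Lipschitz. Proposition 1(i) gives
$$\frac{L}{2\cdot4^j}\|r_{j+1}-x(2^j)\|^2\leqslant\frac{4L}{144\cdot4^j}\|r_j-x(2^j)\|^2.$$
Hence $\|r_{j+1}-x(2^j)\|\leqslant\frac14\|r_j-x(2^j)\|$. By Lemma 1,
$$\|r_{j+1}-x^\dagger\|\leqslant\frac14\|r_j-x^\dagger\|+\frac54\delta(2^j).$$
Since $\delta(2^j)\leqslant2\delta(2^{j+1})$ by (4), the bound (5) follows by induction.

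Suppose now that $r_0=x_0$ and $\varphi(R)\leqslant LR^2$. Then $4^{-j}R\leqslant\delta(2^j)$, so the right-hand side of (5) is at most $6\delta(2^j)$. The largest $j$ with $12(2^j-1)\leqslant n$ satisfies $2^j\geqslant n/24$. Thus $\delta(2^j)\leqslant24\delta(n)$ by (4). ∎

### 4.3 Proof of Theorem 2

Normalize as in Section 4.1 and take $\Phi(a)=\varphi(2a)$. Let $d=d(y,X^*)\leqslant2$. In (9), either $a\geqslant d/2$ and $\Phi(a)\geqslant\varphi(d)$, or the quadratic term is at least $d^2/8$. We have $d^2/8\geqslant\varphi(d)$, because $\varphi(d)/d^2\leqslant\varphi(2)/4\leqslant1/8$. So $F_1$ and $F_2$ satisfy $\mathcal H(\varphi,2)$.

By convexity of $\varphi$,
$$\Phi'_+(96\varepsilon)=2\varphi'_+(192\varepsilon)\leqslant4\,\frac{\varphi(384\varepsilon)}{384\varepsilon}.\tag{15}$$
Choose $\varepsilon$ by $384\varepsilon=D(n)/4096$. Since $\varphi(d)/d^2$ is nondecreasing, (3) gives
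$$\frac{\varphi(384\varepsilon)}{384\varepsilon}\leqslant\frac1{4096}\,\frac{\varphi(D(n))}{D(n)}\leqslant\frac1{2048n^2}.$$
The first condition in (14) follows. We also have $\varepsilon\leqslant1/24$ and
$$\varepsilon=\frac{\delta(n)^2}{3\cdot2^{20}}\geqslant\Big(\frac{\delta(n)}{1800}\Big)^2.$$
As $\delta(n)\geqslant2/n$, the assumed dimension suffices for (14) with $\eta=1/10$.

Proposition 2 gives (6) with probability at least $9/10$ over the orthogonal map and the seeds. By Fubini's theorem, it holds with that probability for at least one fixed map. ∎

### 4.4 Proof of the corollaries

**Corollary 1.** Apply (6) with $s=S(X^*)$. For one of the two functions, the error is at least $\delta(n)/3600$ with probability at least $9/20$. Its expectation is then at least $\delta(n)/8000$. The upper bound is Theorem 1. ∎

**Corollary 2.** Let $L=1$ and $\tilde\mu=\mu/(1-\mu)$, so that $1/\tilde\mu=L/\mu-1$.

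For the lower bound, take $R=2$ and
$$\Phi(a)=\frac{\tilde\mu}2a^2,\qquad\varepsilon=\min\Big\{\frac1{24},\frac1{49152\,\tilde\mu\,n^2}\Big\}.\tag{16}$$
The right-hand side of (9) equals $\frac\mu2d(y,X^*)^2$, so (1) holds on the whole space. Condition (14) holds, and $\sqrt\varepsilon$ is within an absolute factor of $\Delta_n$. We conclude from Proposition 2 as above.

For the upper bound, we use Moreau's theorem [7, Theorem 18.15]: a convex function $F$ with $1$-Lipschitz gradient can be written $F(y)=\min_xG(x)+\frac12\|x-y\|^2$, with $G$ proper, convex and lower semicontinuous. Then $\operatorname{prox}_G=\mathrm{Id}-\nabla F$, and $G$ has the same minimum and minimizers as $F$.

Let $d=d(x,X^*)>0$. Move $x$ by a distance $a$ along the ray that leaves its projection on $X^*$ and passes through $x$. Applying (1) at the resulting point gives
$$G(x)-F^*\geqslant\sup_{a\geqslant0}\Big\{\frac\mu2(d+a)^2-\frac{a^2}2\Big\}=\frac{\tilde\mu}2d^2.$$

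Run Algorithm 2 on the splitting $(f,h)=(0,G)$, with Lipschitz constant $1/2$. The step is $1$, so each iteration costs one gradient of $F$. For this splitting, $\delta(m)\leqslant R/(m\sqrt{\tilde\mu})$. Spend one iteration to start from $r_0=\operatorname{prox}_G(x_0)$, which is the point $x(1/\sqrt2)$ of Lemma 1. Then (5) gives
$$\|r_j-x^\dagger\|\leqslant\frac{7R}{2^j\sqrt{\tilde\mu}}.$$
The remaining $n-1$ iterations allow $2^j\geqslant n/24$. If $n\sqrt{\tilde\mu}\leqslant1$, we return $x_0$ instead, whose error is at most $R$. ∎

**Corollary 3.** Take $x_0=0$ and $L=1$. For each $j\geqslant1$, draw independently a pair as in Proposition 2, on a space $\mathbb R^{N_j}$ of sufficient dimension. Use $2^j$ in place of $n$, the parameters (16), and $\eta_j=4^{-j}/5$. Replace each function $F$ of this pair by $a_j^2F(\cdot/a_j)$, where $a_j=R/(4j)$. This preserves $L$ and $\mu$, and puts the solution set in $B(0,2a_j)$.

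On $\ell^2=\bigoplus_j\mathbb R^{N_j}$, let $F_1$ be the sum of the first functions of these pairs and $F_2$ the sum of the second ones. The $j$-th term is at most $\frac12(\|x_j\|+2a_j)^2$, so both sums are finite. They are convex, have $1$-Lipschitz gradients and satisfy (1). Their common solution set is the product of the solution sets of the blocks. It lies in $B(0,R)$, since $\sum_j4a_j^2\leqslant R^2$.

Fix $n$ with $2^{j-1}<n\leqslant2^j$. If the other blocks are regarded as part of the seed, each of the two runs is a method with at most $2^j$ iterations on block $j$. By Proposition 2, outside an event of probability $\eta_j$, the maximum in the statement is at least
$$\frac{a_j\sqrt{\varepsilon_j}}2\geqslant c\,\frac{\Delta_n}{\log n}$$
for every $s\in X^*$. The total probability of these exceptional events is at most $\sum_j2^{j-1}\eta_j=1/10$. Fubini's theorem then provides a fixed pair. ∎

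### 4.5 Proof of Theorem 3

(i) This is the penalty argument of [10]. Write $b=b(n)$. If $b>R/3$, return $x_0$. Otherwise $\varphi(b)=LR^2/n^2$. Let $s$ minimize $\langle u,\cdot\rangle$ on $X^*$. Run $n$ iterations of FISTA from $x_0$, with step $1/L$, on $F+\frac{\varphi(b)}b\langle u,\cdot\rangle$. Proposition 1(i) gives
$$F(X)-F^*+\frac{\varphi(b)}b\langle u,X-s\rangle\leqslant2\varphi(b).$$
Hence $\langle u,X-s\rangle\leqslant2b$. With $d=d(X,X^*)$ we also have $\langle u,X-s\rangle\geqslant-d$, so $F(X)-F^*\leqslant\varphi(b)(2+d/b)$.

If $d\geqslant3b$, convexity along the segment from $X$ to its projection would give
$$F(X)-F^*\geqslant\frac d{3b}\varphi(3b)\geqslant3\varphi(b)\frac db.$$
This contradicts the previous bound, so $d<3b$.

(ii) Normalize, and use (8) without the $B_i$, with
$$\Phi(a)=\varphi(2a),\qquad\varepsilon=\frac b{1920},\qquad\gamma=3\varepsilon\sqrt M.$$
The function satisfies $\mathcal H(\varphi,2)$ as in Section 4.3. By (15),
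$$\varepsilon\,\Phi'_+(96\varepsilon)\leqslant\frac{\varphi(b/5)}{96}\leqslant\frac1{600n^2}\leqslant\frac1{144M^2}.$$
This is the first condition in (10). Since $\sigma=1/(48M^{3/2})$, the second holds with $\eta=1/10$.

The point $u+\frac{5\varepsilon}\gamma\sum_ie_i$ has squared norm $34/9$ and satisfies all the constraints. Therefore $\min_{X^*}\langle u,\cdot\rangle=1$.

On the event of Lemma 3, suppose that $\operatorname{err}(X)<\varepsilon$. Then $\|X\|\leqslant4$ and $\langle u,X\rangle<1+\varepsilon$. By (11), the affine function $\bar A=\frac1n\sum_{i>n}A_i$ satisfies
$$\bar A(X)\geqslant1-\rho(1+\varepsilon)-\beta\geqslant2\varepsilon.$$
On the other hand, $\bar A\leqslant0$ on $X^*$ and $\|\nabla\bar A\|^2=\rho^2+18\varepsilon^2\leqslant4$. Hence $d(X,X^*)\geqslant\varepsilon$, a contradiction. We fix the frame by Fubini's theorem. ∎

### 4.6 Proof of Proposition 1

A forward-backward step satisfies the following inequality [8, Lemma 2.3]:
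$$\forall q,\qquad F(z_i)+\frac1{2\tau}\|z_i-q\|^2\leqslant F(q)+\frac1{2\tau}\|y_{i-1}-q\|^2.$$
Put $\bar z_0=z_0$ and $\bar z_i=z_{i-1}+t_i(z_i-z_{i-1})$. Then
$$z_i=\Big(1-\frac1{t_i}\Big)z_{i-1}+\frac{\bar z_i}{t_i},\qquad y_{i-1}=\Big(1-\frac1{t_i}\Big)z_{i-1}+\frac{\bar z_{i-1}}{t_i}.\tag{17}$$
Take $q=(1-1/t_i)z_{i-1}+x/t_i$. Convexity gives
$$2\tau t_i^2\big(F(z_i)-F(x)\big)+\|\bar z_i-x\|^2\leqslant2\tau(t_i^2-t_i)\big(F(z_{i-1})-F(x)\big)+\|\bar z_{i-1}-x\|^2,$$
where the first term on the right is absent for $i=1$. Since $t_i^2-t_i=t_{i-1}^2$ and $t_k\geqslant(k+1)/2$, summation proves (i).

If $x\in X^*$, the inequality $t_i^2-t_i\leqslant t_{i-1}^2$ is enough to give $\|\bar z_i-x\|\leqslant\|z_0-x\|$. It holds for both choices of $t_i$. By (17), $z_k$ is a convex combination of the $\bar z_i$, which proves (ii). ∎

### 4.7 Proof of Proposition 2

By (12), $\gamma^2\leqslant8M\varepsilon$. Thus $\sigma^{-2}\leqslant2048M^3/\varepsilon$, and (14) implies (10) with $\eta/2$ in place of $\eta$. Lemma 3 applies to the frame of $F_1$ and to that of $F_2$. With probability at least $1-\eta$, its conclusion holds for both runs. We work on this event.

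Consider the vector
$$v=\frac1n\sum_{i>n}\big[(u+\gamma\zeta_i)-(w+\gamma\xi_i)\big]=4\varepsilon u+\frac\gamma n\sum_{i>n}(\zeta_i-e_i).\tag{18}$$
The first expression shows that the exchange defining $F_2$ turns $v$ into $-v$. The second gives
$$\|v\|^2=16\varepsilon^2+\gamma^2\Big(\frac1n-\frac1M\Big)+\frac{\gamma^2}n=16\varepsilon^2+3(1-\rho^2)\leqslant24\varepsilon.\tag{19}$$

Suppose that some $s\in X^*$ is at distance less than $\sqrt\varepsilon/2$ from both outputs. We have $\sqrt\varepsilon/2\leqslant1/4$, $\|s\|\leqslant2$ and $\langle u,s\rangle\geqslant1$. Therefore $\|X_1\|\leqslant4$ and $\langle u,X_1\rangle\geqslant3/4$. By (11) and (18),
$$\langle v,X_1\rangle\geqslant3\varepsilon-2\beta\geqslant\frac52\varepsilon.$$
The same argument for $F_2$ gives $\langle v,X_2\rangle\leqslant-\frac52\varepsilon$. By (19),
$$\|X_1-X_2\|\geqslant\frac{5\varepsilon}{\sqrt{24\varepsilon}}>\sqrt\varepsilon.$$
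This contradicts the triangle inequality through $s$. ∎

### 4.8 Proof of Lemma 1

Take $x_0=0$. Let $x$ be any point and $\bar x$ its projection on $X^*$. Since $\langle x^\dagger,\bar x-x^\dagger\rangle\geqslant0$,
$$\langle x^\dagger,x^\dagger-x\rangle\leqslant\langle x^\dagger,\bar x-x\rangle\leqslant R\,d(x,X^*).\tag{20}$$
Now let $x=x(m)$, $\alpha=L/m^2$ and $d=d(x,X^*)$. From $-\alpha x\in\partial F(x)$ we get $F(x)-F^*\leqslant\alpha\langle x,x^\dagger-x\rangle$. Together with (20), this gives
$$F(x)-F^*+\alpha\|x-x^\dagger\|^2\leqslant\alpha Rd.$$
In particular $d^2\leqslant\|x-x^\dagger\|^2\leqslant Rd$, so $d\leqslant R$. The growth condition then yields $\varphi(d)\leqslant\alpha Rd$, hence $d\leqslant D(m)$. Thus $\|x-x^\dagger\|^2\leqslant RD(m)$. ∎

### 4.9 Proof of Lemma 2

A Moreau envelope is convex with $1$-Lipschitz gradient [7, Chapter 12]. Every nonzero affine piece of (7) is at most $-1+9\varepsilon\leqslant-1/2$ at the point $2u$. So $V(2u)=0$, and the assertions on the minimum and on $X^*$ follow.

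Let $\|x\|\leqslant2$ and $a=2V(x)/(1+2V(x))$. At the point $(1-a)x+2au$, each nonzero piece is at most $(1-a)V(x)-a/2=0$. This point therefore belongs to $X^*$, and
$$d(x,X^*)\leqslant4a\leqslant8V(x).$$
Hence $\Phi(8V(x))\geqslant\Phi(d(x,X^*))$. Since $\|x-y\|\geqslant|d(y,X^*)-d(x,X^*)|$, we obtain (9). ∎

### 4.10 Proof of Lemma 3

For $1\leqslant k\leqslant n+1$, let $\Pi_k$ be the projection on the orthogonal complement of $\operatorname{span}(u,e_1,\dots,e_{k-1})$. Call a point $y$ *$k$-generic* if
$$|\langle e_i,y\rangle|\leqslant\sigma\|\Pi_ky\|\quad(k\leqslant i\leqslant M),\qquad|\langle\zeta_i,y\rangle|\leqslant\sigma\|\Pi_ky\|\quad(1\leqslant i\leqslant M).$$
Let $F^{(k)}$ be defined by (8), with $V$ replaced by
$$V^{(k)}=\max\{0,\ 2(1-\langle u,\cdot\rangle),\ A_1,\dots,A_k\}.$$
It depends on the frame only through $u,e_1,\dots,e_k$. The next lemma is proved in Section 4.11.

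**Lemma 4.** *Assume the first condition in (10). If $k\leqslant n$ and $y$ is $k$-generic, then $F(y)=F^{(k)}(y)$ and $\nabla F(y)=\nabla F^{(k)}(y)$.*

Fix the seed. Consider the auxiliary run in which the $k$-th query $y_k$ is answered with $F^{(k)}$, and denote its output by $y_{n+1}$. Each $y_k$ is a function of $u,e_1,\dots,e_{k-1}$.

Given these $k$ vectors, the law of the frame is invariant under the orthogonal maps that fix them. So each $e_i$ with $i\geqslant k$, and the direction of each nonzero $\zeta_i$, is uniform on the unit sphere of a space of dimension $N-k$.

A coordinate of a uniform unit vector of $\mathbb R^m$ exceeds $\sigma$ in absolute value with probability at most $2e^{-m\sigma^2/2}$ [6, Lemma 2.2]. There are at most $4n(n+1)$ inequalities to check. By (10), with probability at least $1-\eta$, every $y_k$ is $k$-generic.

On this event, Lemma 4 and an induction on $k$ show that the true run coincides with the auxiliary run. Thus $X=y_{n+1}$ is $(n+1)$-generic. If $\|X\|\leqslant4$, then (11) follows from $4\gamma\sigma\leqslant\beta$. ∎

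### 4.11 Proof of Lemma 4

Let $x$ be the minimizer in the definition of $F^{(k)}(y)$. It suffices to prove that $V(x)=V^{(k)}(x)$. Indeed, $V\geqslant V^{(k)}$ everywhere, so $x$ is then also the minimizer in (8). The two values agree, and both gradients equal $y-x$.

We write the optimality condition using the subdifferential rules for a maximum and for composition with a nondecreasing convex function [14, Chapter D]:
$$(1+\nu)x=y+\lambda\Big(2\pi_0u+\sum_{i\leqslant k}\pi_i(\rho u+\gamma e_i)\Big).\tag{21}$$
Here $\nu\geqslant0$ is the multiplier of the ball, and $0\leqslant\lambda\leqslant8\Phi'_+(8V^{(k)}(x))$. The weights $\pi_i$ lie in $[0,1]$ and vanish unless the corresponding piece attains the maximum at $x$.

Applying $\Pi_{k+1}$ to (21) gives $\|\Pi_{k+1}y\|\leqslant2(1+\nu)$. Since $|\langle e_k,y\rangle|\leqslant\frac12\|\Pi_ky\|$, we get $\|\Pi_ky\|\leqslant4(1+\nu)$. Genericity, (21) and $4\gamma\sigma\leqslant\beta$ now give
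$$\gamma|\langle e_i,x\rangle|\leqslant\beta\ \ (i>k),\qquad\gamma|\langle\zeta_i,x\rangle|\leqslant\beta\ \ (\text{all }i),\qquad-\beta\leqslant\gamma\langle e_k,x\rangle\leqslant\beta+\lambda\pi_k\gamma^2.\tag{22}$$
Put $t=\langle u,x\rangle$, and recall that $1\leqslant c_i\leqslant1+\varepsilon$ and $4\beta\leqslant\varepsilon$.

*Case 1: $t\leqslant1-6\varepsilon$.* For $i>k$, (22) gives
$$A_i(x)\leqslant(1-t)+4\varepsilon t+\varepsilon+\beta\leqslant(1-t)+6\varepsilon\leqslant2(1-t).$$
Likewise $B_i(x)\leqslant(1-t)+2\varepsilon\leqslant2(1-t)$ for all $i$. Hence $V(x)=V^{(k)}(x)$.

*Case 2: $t>1-6\varepsilon$.* Then $t\geqslant3/4$, and
$$A_k(x)\leqslant1+\varepsilon-(1-4\varepsilon)(1-6\varepsilon)+\beta\leqslant12\varepsilon.$$
If $\pi_k>0$, then $V^{(k)}(x)=A_k(x)\leqslant12\varepsilon$, and (10) gives
$$\lambda\gamma^2\leqslant8\gamma^2\Phi'_+(96\varepsilon)\leqslant2\beta.$$
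Whether or not $\pi_k$ vanishes, we therefore have $\gamma\langle e_k,x\rangle\leqslant3\beta$. Using (22) again,
$$A_k(x)-A_i(x)\geqslant\frac\varepsilon M-4\beta=0\quad(i>k),$$
$$A_k(x)-B_i(x)\geqslant-\varepsilon+4\varepsilon t-4\beta\geqslant\varepsilon\quad(\text{all }i).$$
Hence $V(x)=V^{(k)}(x)$ in this case too. ∎
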